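# CONVERGENCE OF MULTI-STAGE AFFINE FIXED POINT AND VISCOSITY SCHEMES IN HILBERT SPACES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterative schemes in which each iteration evaluates a mapping $s$ times and forms affine combinations with constant rational coefficients, which may be negative. We prove that, for a certain fixed $s$, no algorithm decides whether such a scheme converges weakly to a fixed point for every nonexpansive mapping of a Hilbert space that has one. Nor can an algorithm decide whether its viscosity version converges strongly. Both statements remain true over Euclidean spaces of unrestricted dimension and for contractions with a prescribed rational constant. Convergence of $s$-stage gradient methods on smooth convex or strongly convex functions is undecidable as well. For contractions of Hilbert spaces, deciding norm convergence is equivalent to the halting problem. We also obtain a Fejér monotone scheme that converges in every finite dimension, has no cycles, and fails in $\ell^2$. The results are applied to common solutions of quasi variational inclusion and fixed point problems.

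**Key Words and Phrases**: Nonexpansive mapping, viscosity approximation, variational inclusion, fixed point, gradient method, undecidability.

**2020 Mathematics Subject Classification**: 47H09, 47J25, 47J26, 03D35, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the set of fixed points of a mapping $T$. Given $A:H\to H$ and $M:H\to2^H$, the *quasi variational inclusion problem* asks for a point $u$ with

$$0\in Au+Mu. \tag{1.1}$$

Its solution set is written $VI(H,A,M)$. Suppose that $A$ is $\alpha$-inverse-strongly monotone, $M$ is maximal monotone and $0<\lambda<2\alpha$. Then the solutions are the fixed points of the nonexpansive mapping $U=J_M^\lambda(I-\lambda A)$, where $J_M^\lambda=(I+\lambda M)^{-1}$. Two special cases will appear below.

(I) If $M=0$ and $A=\nabla\Psi$ for a smooth convex function $\Psi$, then (1.1) is the problem of minimizing $\Psi$, and $U$ is a gradient step.

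(II) If $A=0$ and $M=\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$, then (1.1) is the problem of minimizing $\varphi$, and $U=\operatorname{prox}_{\lambda\varphi}$.

Many ways of combining the values of a mapping $T$ have been proposed for such problems. In 1953, Mann [14] averaged $x_n$ and $Tx_n$, and in 1974, Ishikawa [9] added a second evaluation. In 1976, Korpelevich [11] gave the extragradient method. Without constraints, and with $T=I-\lambda A$, it is the affine but non-convex combination

$$x_{n+1}=x_n-Tx_n+T^2x_n. \tag{1.2}$$

In 2000, Moudafi [16] obtained strong convergence by mixing in a contraction $f$. In 2011, building on [24, 25], Petrot, Wangkeeree and Kumam [17] combined this device with a repeated evaluation of $U$ and a nonexpansive mapping $S$:

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSU^2x_n. \tag{1.3}$$

They proved strong convergence to a point of $F(S)\cap VI(H,A,M)$ when this set is nonempty, the weights sum to one, $\beta_n$ stays away from $0$ and $1$, and

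$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.4}$$

Each theorem of this kind treats one way of combining evaluations. The underlying question is which ways work. Call an array $W=(c_{ij})_{1\le j<i\le s+1}$ of rational numbers an *$s$-stage scheme*, and put

$$u^1=x,\qquad u^i=x-\sum_{j<i}c_{ij}(u^j-Tu^j),\qquad W_Tx=u^{s+1}. \tag{1.5}$$

Equivalently, each $u^i$ is a rational affine combination of $x,Tu^1,\dots,Tu^{i-1}$. One would like necessary and sufficient conditions on $W$ for the convergence, for every nonexpansive $T$, of the orbits $x_{n+1}=W_Tx_n$ and of the viscosity sequences

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_Tx_n. \tag{1.6}$$

There are good reasons to hope for such conditions. When the dimension is unrestricted, the worst case over any fixed number of iterations is the value of a semidefinite program [6, 19, 22]. Lyapunov functions of a given form [12, 23] and cycles of a given length [7] can be found in the same way. Kharitenko and Scherer [10] showed that a classical convex stability test becomes exact once the dimension is left free. Goujaud, Dieuleveut and Taylor [7] asked whether failure of convergence always comes with a cycle; see also [8].

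On the other hand, stability is undecidable for saturated linear systems [3], and so is boundedness for products of matrices [4]. In those problems the maps that perform the computation are part of the input. Here $T$ is arbitrary, so there is no given nonlinearity to compute with.

In this paper we show that the question has no algorithmic answer, even for a fixed number of stages. To each input of a universal machine we assign a Fejér monotone scheme (Theorem 3.1).

- If the input is accepted, the scheme converges in every Hilbert space.
- If it is rejected, the scheme has a cycle in a Euclidean space.
- If the machine runs forever, the scheme converges in every Euclidean space but fails in $\ell^2$.

The construction rests on a feature of (1.3), the repeated evaluation of one operator within an iteration. This lets the unknown operator serve as memory. The computation is recorded in the inner products between vectors formed at iterations $n$ and $n+k$, viewed as functions of $k$. Nonexpansiveness imposes linear inequalities on these numbers, and linear programming duality forces them to follow the machine.

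Our schemes have many stages and use non-convex combinations. We make no claim about schemes with few stages, schemes built only from convex combinations, or undecidability in one fixed finite dimension.

## 2. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and denote by $P_C$ the metric projection onto $C$. For $\xi\in\mathbb R^n$, $|\xi|$ is the $\ell^1$-norm and $\xi_+$ is the positive part. Inequalities between such vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

Fix a rational number $q\in(0,1]$. The nonexpansive case is $q=1$.

**Definition 2.1.** $\mathcal N_q(H)$ is the set of $q$-Lipschitz mappings $T:H\to H$ with $F(T)\ne\emptyset$. Its subset $\mathcal G_q(H)$ consists of those of the form $q(2\operatorname{prox}_\varphi-I)$, where $\varphi$ is proper, lower semicontinuous and convex.

For $T\in\mathcal N_q(H)$ and a contraction $f$, we write $x^*$ for the unique point with $x^*=P_{F(T)}f(x^*)$. It satisfies

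$$\langle f(x^*)-x^*,p-x^*\rangle\le0\qquad(p\in F(T)). \tag{2.1}$$

Formula (1.5) is unchanged by translations and rescalings of $H$. By induction on the stages, each scheme has a constant $\Lambda$ such that, for all nonexpansive $T$,

$$\|W_Tx-W_Ty\|\le\Lambda\|x-y\|,\qquad\|W_Tx-x\|\le\Lambda\|x-Tx\|. \tag{2.2}$$

We shall use ultraproducts along a free ultrafilter on $\mathbb N$. The ultraproduct of Hilbert spaces $H_K$ is a Hilbert space, and it is $\mathbb R^d$ if every $H_K$ is $\mathbb R^d$. If the mappings $T_K:H_K\to H_K$ are $q$-Lipschitz and $\sup_K\|T_K0\|<\infty$, they induce a $q$-Lipschitz mapping of the ultraproduct. Finite computations such as (1.5) are performed coordinatewise, and norms pass to the limit.

**Lemma 2.2.** (see [1]) *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and let $\|x_n-Tx_n\|\to0$. Then every weak cluster point of $\{x_n\}$ lies in $F(T)$. If also $\|x_n-p\|$ is nonincreasing for each $p\in F(T)$, then $\{x_n\}$ converges weakly to a point of $F(T)$.*

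The next lemma is a form of convex interpolation; compare [22].

**Lemma 2.3.** *Consider a nonempty family of triples $(c,y,y^*)\in H^3$ such that any two of them satisfy*

$$\Phi:=\|c+y-\bar c-\bar y\|^2-\|y^*-\bar y^*\|^2+2\langle y^*+\bar y^*,c-\bar c\rangle+2\langle\bar y^*,y\rangle-2\langle y^*,\bar y\rangle\ge0.$$

*Then there is a proper lower semicontinuous convex function $\varphi$ with $(2\operatorname{prox}_\varphi-I)(c+y)=y^*$ for every triple.*

*Proof.* For each triple put

$$p=\tfrac12(c+y+y^*),\qquad p^*=\tfrac12(c+y-y^*),\qquad\phi=\tfrac12\langle p,p^*\rangle+\tfrac14\langle y^*,c\rangle.$$

Expanding gives $\phi-\bar\phi-\langle\bar p^*,p-\bar p\rangle=\Phi/8\ge0$. Let $\varphi$ be the supremum of the affine functions $\bar\phi+\langle\bar p^*,\cdot-\bar p\rangle$. Then $\varphi(p)=\phi$ and $p^*\in\partial\varphi(p)$. Hence $\operatorname{prox}_\varphi(c+y)=p$. □

A *counter machine* has finitely many states and finitely many counters with values in $\mathbb N$. A non-halting state either increments a counter and passes to a prescribed state, or branches on whether a counter is zero, decrementing it if it is not. The input $\nu\in\mathbb N$ is placed in the first counter, and the other counters start at zero.

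**Lemma 2.4.** ([15, 18]) *There is a counter machine $\mathcal U$ with two halting states, "accept" and "reject", which halts only with empty counters and has the following properties.*

(1) *No decidable set contains every accepted input and no rejected input.*

(2) *The set of accepted inputs is many-one equivalent to the halting problem.*

For example, $\mathcal U$ may run the $\nu$-th program on input $\nu$, accept if the output is $0$, and reject if there is any other output. We fix this machine.

The next lemma expresses its behaviour by a linear constraint loop, in the terminology of [2]. Simulation of machines by piecewise linear maps is classical; see [20]. The idea that heavy discounting can make a prescribed trajectory optimal for a convex program goes back to Boldrin and Montrucchio [5].

**Lemma 2.5.** *There are positive integers $N,N',B$, a set $Z\subset\{2,\dots,N\}$, and an algorithm that computes from $\nu$ Euclidean unit vectors $a_j,b_j\in\mathbb Q^N$, $1\le j\le N'$, such that the system*

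$$a_j\cdot v_k\le b_j\cdot v_{k+1}\quad(j\le N',\ k\in G),\qquad v_0^1=1,\qquad v_0^i=0\quad(i\in Z) \tag{2.3}$$

*in the unknowns $v_k\in\mathbb R^N$ has the following properties.*

(1) *If $\nu$ is accepted, there is no bounded solution on $G=\mathbb N$.*

(2) *If $\mathcal U$ runs forever on $\nu$, every bounded solution on $G=\mathbb N$ has $v_k^1\le\frac12$ for $k\ge1$.*

(3) *If $\nu$ is not accepted, there is a solution on $G=\mathbb Z$ with $\sum_{k\in G}|v_k|\le B$. If $\nu$ is rejected, there is also such a solution on $G=\mathbb Z/P\mathbb Z$ for some $P\ge2$.*

*Proof.* **The simulation.** Encode a configuration by the indicator vector $(\sigma_l)$ of its state and by its counter values $(n_i)$. If state $l$ tests counter $i$, then $t_l=(\sigma_l-n_i)_+$ is the indicator of taking its zero branch, and $\sigma_l-t_l$ is the indicator of taking its other branch. The next configuration is therefore an integer linear function of $(\sigma,n,t)$. This function gives the zero vector after a halting state.

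Use one block of coordinates for $(\sigma,n)$ and another for $(\sigma,n,t)$. We obtain an integer matrix $R$ of some order $d_0$, mapping each block to the other, such that two applications of $\xi\mapsto(R\xi)_+$ carry out one instruction.

By positive homogeneity, we may rescale $R$ and the initial configuration $\xi_0^*$ by positive rationals so that $|R\xi|\le\frac12|\xi|$ for all $\xi$ and $|\xi_0^*|=1$. Put $\xi^*_{k+1}=(R\xi_k^*)_+$, so that $|\xi_k^*|\le2^{-k}$. There are two coordinates, denoted acc and rej, which are positive at some time exactly when $\nu$ is accepted or rejected, respectively. If $\mathcal U$ halts, then $\xi_k^*=0$ for large $k$.

For unknowns $\tau_k,h_k,r_k\in\mathbb R$ and $\xi_k,\psi_k\in\mathbb R^{d_0}$, consider

$$\xi_{k+1}\ge0,\qquad\xi_{k+1}\ge R\xi_k,\qquad\xi_k^{\rm acc}\le0, \tag{2.4}$$

$$0\le\psi_k\le2\tau_{k+1}\mathbf 1+\tfrac12R^{\top}\psi_{k+1}, \tag{2.5}$$

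$$\mathbf 1\cdot\xi_{k+1}+\tfrac14r_{k+1}\le r_k+h_k, \tag{2.6}$$

$$\tau_{k+1}\le\tfrac12\tau_k+h_k,\qquad0\le h_{k+1}\le2h_k+\xi_k^{\rm rej}, \tag{2.7}$$

with the initial conditions

$$\tau_0=1,\qquad h_0=0,\qquad\xi_0=\tau_0\xi_0^*,\qquad r_0=\psi_0\cdot R\xi_0^*. \tag{2.8}$$

Here $r_k$ bounds a discounted cost, $\psi_k$ is a dual variable, and the last initial condition closes the duality gap. The slack $h_k$ permits a restart after a rejection.

**Bounded solutions.** Suppose that $\nu$ is not rejected, and take a bounded solution on $\mathbb N$. Put

$$\varepsilon_k=|\xi_k-\xi_k^*|,\qquad E=\sum_{k\ge0}4^{-k}\varepsilon_k,\qquad\Theta=\sum_{k\ge0}4^{-k}h_k.$$

We have $\varepsilon_0=h_0=0$ and $\xi_k^{\rm rej}\le\varepsilon_k$. Thus (2.7) gives $4\Theta\le2\Theta+E$, that is, $2\Theta\le E$.

Let $\pi_k=\psi_k\cdot R\xi_k^*$. By (2.5),

$$\pi_k\le\psi_k\cdot\xi^*_{k+1}\le2\tau_{k+1}|\xi^*_{k+1}|+\tfrac12\pi_{k+1}.$$

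By (2.7), $\tau_{k+1}\le2^{-k-1}+\sum_{l\le k}2^{l-k}h_l$. Since $\pi_k$ is bounded and $|\xi^*_{k+1}|\le2^{-k-1}$, iteration yields

$$r_0=\pi_0\le\sum_{k\ge0}2^{1-k}\tau_{k+1}|\xi^*_{k+1}|\le\sum_{k\ge0}4^{-k}|\xi^*_{k+1}|+\tfrac87\Theta.$$

Summing (2.6) with weights $4^{-k}$ gives $\sum_k4^{-k}|\xi_{k+1}|\le r_0+\Theta$. Hence

$$\sum_{k\ge0}4^{-k}\big(|\xi_{k+1}|-|\xi^*_{k+1}|\big)\le3\Theta. \tag{2.9}$$

By (2.4), $\xi_{k+1}\ge(R\xi_k)_+$, so $|(\xi^*_{k+1}-\xi_{k+1})_+|\le\varepsilon_k/2$. Both vectors are nonnegative, and therefore

$$|\xi_{k+1}|-|\xi^*_{k+1}|=\varepsilon_{k+1}-2|(\xi^*_{k+1}-\xi_{k+1})_+|\ge\varepsilon_{k+1}-\varepsilon_k.$$

Now (2.9) gives $3E\le3\Theta$. Together with $2\Theta\le E$, this forces $E=\Theta=0$. Thus $\xi_k=\xi_k^*$ and $\tau_k\le2^{-k}$. If $\nu$ is accepted, this contradicts $\xi_k^{\rm acc}\le0$. We obtain (1) and (2), with $v^1=\tau$.

**Existence.** Suppose that $\nu$ is not accepted. For $k\ge0$ take

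$$\tau_k=2^{-k},\qquad h_k=0,\qquad\xi_k=\xi_k^*,\qquad r_k=\sum_{l\ge0}4^{-l}|\xi^*_{k+l+1}|\le2^{-k}.$$

Let $\Pi_k$ be the projection onto the coordinates where $R\xi_k^*$ is positive, and consider the equations

$$\psi_k=\Pi_k\big(2^{-k}\mathbf 1+\tfrac12R^\top\psi_{k+1}\big).$$

The matrix $R^\top$ has norm at most $\frac12$ for the maximum norm. If $0\le\psi_k\le2^{1-k}\mathbf 1$ for all $k$, the entries in parentheses lie between $\frac342^{-k}$ and $\frac542^{-k}$. The right side thus defines a contraction of this set of sequences in the supremum norm, and its fixed point satisfies (2.5). Since $\Pi_kR\xi_k^*=\xi^*_{k+1}$, we have $\pi_k=2^{-k}|\xi^*_{k+1}|+\frac12\pi_{k+1}$, whence $\pi_0=r_0$. This is a solution on $\mathbb N$.

Inequalities (2.4)–(2.7) also hold at $k=-1$ whenever

$$\xi_{-1}=0,\qquad h_{-1}=2,\qquad\tau_{-1},r_{-1}\ge0,\qquad0\le\psi_{-1}\le\mathbf 1. \tag{2.10}$$

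To get a solution on $\mathbb Z$, let $h_k=2^{k+2}$ and let all other unknowns vanish for $k<0$.

If $\nu$ is rejected, choose $k_0$ with $\xi_{k_0}^{\rm rej}>0$. Then choose $P\ge k_0+2$ with $\xi_{P-1}=0$ and $2^{k_0+3-P}\le\xi^{\rm rej}_{k_0}$. Keep the solution for $0\le k<P$, but replace $h_k$ by $2^{k+2-P}$ for $k_0<k<P$. The inequalities remain valid, and the values at time $P-1$ satisfy (2.10). This gives a solution on $\mathbb Z/P\mathbb Z$.

**Normalization.** Replace the unknowns $\xi$ and $r$ by $\xi-\tau\xi_0^*$ and $r-\psi\cdot R\xi_0^*$. Then (2.8) has the form required in (2.3), and the solutions above obey the bound $B=4d_0+14$.

Add four unknowns $\chi^i$ with $\chi_0^i=0$ and $\pm\chi^i_k\le\pm\chi^i_{k+1}$. They vanish identically. Scale each old inequality so that both of its coefficient vectors have Euclidean norm less than one. Every positive rational is a sum of four rational squares, so the new coordinates can be used to complete these vectors to rational unit vectors. The data $N,N',Z,B$ do not depend on $\nu$. □

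## 3. Main results

We say that a scheme $W$ is *convergent on $H$* if there is a constant $C$ such that the following hold for every $T\in\mathcal N_q(H)$ and $x_0\in H$.

(C1) The orbit $x_n=W_T^nx_0$ converges weakly to a point of $F(T)$, and $\sum_n\|x_n-Tx_n\|^2\le C\operatorname{dist}(x_0,F(T))^2$.

(C2) For every contraction $f$ and every sequence $\{\alpha_n\}$ satisfying (1.4), the sequence (1.6) converges strongly to $x^*$.

**Theorem 3.1.** *There are an integer $s$ and an algorithm which, given a rational $q\in(0,1]$ and $\nu\in\mathbb N$, produces an $s$-stage scheme $W=W^\nu$ with the following properties. For all $H$, $T\in\mathcal N_q(H)$, $x\in H$ and $p\in F(T)$, one has $\|W_Tx-p\|\le\|x-p\|$. Moreover:*

(a) *If $\nu$ is accepted, then $W$ is convergent on every Hilbert space, with $C$ independent of the space.*

(b) *If $\nu$ is rejected, there are $d$ and $T\in\mathcal G_q(\mathbb R^d)$ such that $W_T$ has a nonconstant periodic orbit, on which $\|x_n-Tx_n\|=1+q$.*

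(c) *If $\mathcal U$ runs forever on $\nu$, then $W$ is convergent on every $\mathbb R^d$. For every $H$ and $T\in\mathcal N_q(H)$, all periodic points of $W_T$ lie in $F(T)$.*

(d) *Suppose that $\nu$ is not accepted. Let $\alpha_n\in[0,\frac12]$ tend to zero; the choice $\alpha_n\equiv0$ is allowed. Then there are $T\in\mathcal G_q(\ell^2)$, a constant mapping $f$ and a sequence (1.6) that satisfies $\|x_n-Tx_n\|=1+q$ and converges weakly to a point outside $F(T)$.*

*Proof.* **Step 1. The scheme.** Take the data of Lemma 2.5. Rational points are dense in the circle, so we can fix positive rationals $\kappa_\pm$ with

$$\kappa_+^2+\kappa_-^2=1,\qquad0<\kappa:=\kappa_+^2-\kappa_-^2\le1/B.$$

Using reflections, complete $a_j=a_{j1}$ and $b_j=b_{j1}$ to rational orthonormal bases $(a_{ji})_{i\le N}$ and $(b_{ji})_{i\le N}$. The numbers $\theta_i,\theta_j',\theta_j'',\hat\theta_t$ below are pairwise distinct positive multiples of $20$.

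Let $T$ be $q$-Lipschitz and let $x\in H$. Put

$$m=\frac{qx+Tx}{1+q},\qquad w=\frac{x-Tx}{1+q},$$

so that $x=m+w$ and $Tx=m-qw$. For $c,y\in H$ define

$$D_cy=\frac{T(m+c+y)-T(m+c)}q,\qquad\rho_i(y)=D_{\theta_iy}\,y\quad(1\le i\le N+3).$$

Each $D_c$ is nonexpansive and fixes $0$. Compute

$$z^i=\rho_i(w)\ \ (i\le N),\qquad e=\rho_{N+1}(w),\qquad\omega=\rho_{N+2}(w),\qquad w'=\rho_{N+3}(w),$$

$$e'=\rho_{N+1}(w'),\qquad\omega'=\rho_{N+2}(w').$$

All these vectors have norm at most $\|w\|$. Put $Q_j=D_{\theta_j''\omega}\circ D_{\theta_j'\omega}$, and write $a\cdot z=\sum_{i\le N}a^iz^i$ for $a\in\mathbb R^N$.

A *test* is a finite list of vectors whose norms always sum to at most $\|w\|$. It is *passed* if the sum equals $\|w\|$. We use the following tests.

(T1) $\frac12w'-\frac14D_{-w'}(2w')$.

(T2) $\frac12(\omega+\omega')$.

(T3) For each $j$: $\frac12(Q_je+e')$.

(T4) For each $j$: $\frac1{2N}\big(Q_j(a_j\cdot z)+b_j\cdot z\big)$, together with $\frac1{2N}a_{ji}\cdot z$ and $\frac1{2N}b_{ji}\cdot z$ for $2\le i\le N$.

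(T5) For each $i\in Z$: $\frac1{10}(3e+4z^i)$ and $\frac1{10}(4e-3z^i)$.

(T6) $\frac{\kappa_+}2(e+z^1)$ and $\frac{\kappa_-}2(e-z^1)$.

The required bound follows from the triangle inequality for (T1)–(T3). For (T4), use also the Cauchy–Schwarz inequality and

$$\sum_i\|a_{ji}\cdot z\|^2=\sum_i\|b_{ji}\cdot z\|^2=\sum_i\|z^i\|^2\le N\|w\|^2.$$

For (T5) and (T6), use Cauchy–Schwarz and the identities

$$\|3e+4z^i\|^2+\|4e-3z^i\|^2=25(\|e\|^2+\|z^i\|^2),$$

$$\|e+z^1\|^2+\|e-z^1\|^2=2(\|e\|^2+\|z^1\|^2).$$

Suppose that $\|w\|=1$ and all tests are passed. The equality cases of these inequalities show that $w',\omega,e,e',a_j\cdot z,b_j\cdot z$ are unit vectors and that

$$\begin{gathered}D_{-w'}(2w')=-2w',\qquad\omega'=\omega,\qquad Q_je=e',\qquad Q_j(a_j\cdot z)=b_j\cdot z,\\ \langle e,z^i\rangle=0\quad(i\in Z),\qquad\langle e,z^1\rangle=\kappa.\end{gathered} \tag{3.1}$$

Conversely, all tests are passed if (3.1) holds, $w,w',\omega,e,e'$ are unit vectors, and the $z^i$ are orthonormal.

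Let $n_*$ be the number of tests, and let $(y_t)$ list all their vectors. Define

$$g=\frac1{n_*+1}\Big(w'+\sum_tD_{\hat\theta_tw}\,y_t\Big),\qquad W_Tx=\frac{qm+g+T(m-g)}{1+q}. \tag{3.2}$$

Every argument of $T$, and the output, is a rational affine combination of $x$ and earlier values of $T$. Thus (3.2) is a scheme. Its number of stages $s$ depends only on $N,N'$ and $Z$.

We have $\|g\|\le\|w\|$. If $\|g\|=\|w\|>0$, then all tests are passed and $\|w'\|=\|w\|$. Equality in the triangle inequality then gives $g=w'$.

**Step 2. The Fejér inequality.** Put

$$\eta=W_Tx-m-g,\qquad\Delta(x)=\|w\|^2-\|g\|^2+\|\eta\|^2\ge0.$$

We claim that

$$\|W_Tx-p\|^2\le\|x-p\|^2-\Delta(x)\qquad(p\in F(T)). \tag{3.3}$$

Expanding squares shows that, for any $a,y\in H$,

$$\|a-qy\|\le q\|a+y\|\quad\Longrightarrow\quad\langle a,y\rangle\ge0. \tag{3.4}$$

Take $a=m-p$ and $y=w$. This gives $\|a\|^2+\|w\|^2\le\|x-p\|^2$.

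Next let $b=a+\eta$. By (3.2),

$$T(m-g)-p=b+q(g+\eta),\qquad m-g-p=b-(g+\eta).$$

So (3.4) gives $\langle b,g+\eta\rangle\le0$. Consequently

$$\|W_Tx-p\|^2=\|b+g\|^2\le\|b\|^2-2\langle b,\eta\rangle+\|g\|^2=\|a\|^2+\|g\|^2-\|\eta\|^2,$$

which proves (3.3).

**Step 3. Orbits without loss.** Let $T$ be $q$-Lipschitz, with or without a fixed point. Call an orbit $x_n=W_T^nx_0$ *lossless* if $x_0\ne Tx_0$ and $\Delta(x_n)=0$ for all $n$. We claim that no lossless orbit exists if $\nu$ is accepted. We also claim that, if $\mathcal U$ runs forever, a lossless orbit is not periodic and can exist only in infinite dimension.

Take a lossless orbit, and give the index $n$ to the vectors computed from $x_n$. After rescaling, $\|w_0\|=1$.

Suppose that $\|w_n\|=1$. Since $\Delta(x_n)=0$, all tests are passed, $g_n=w_n'$ and $\eta_n=0$. Hence

$$x_{n+1}=m_n+w_n',\qquad T(m_n-w_n')=m_n+qw_n'.$$

The first relation in (3.1) now gives $Tx_{n+1}=m_n-qw_n'$. Therefore $m_{n+1}=m_n$ and $w_{n+1}=w_n'$, which is again a unit vector.

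It follows that the mappings $D_c$ and $\rho_i$ are the same at every iteration. Thus $e_{n+1}=e_n'$ and $\omega_{n+1}=\omega_n'=\omega_n$. In particular, each $Q_j$ is the same nonexpansive mapping at every iteration. By (3.1), for all $l,n\ge0$,

$$\|e_{l+1}-b_j\cdot z_n\|=\|Q_je_l-Q_j(a_j\cdot z_n)\|\le\|e_l-a_j\cdot z_n\|.$$

All four vectors have norm one, so $\langle e_l,a_j\cdot z_n\rangle\le\langle e_{l+1},b_j\cdot z_n\rangle$. For each fixed $n$, the numbers

$$v_k^i=\kappa^{-1}\langle e_{n+k},z_n^i\rangle\qquad(k\ge0)$$

therefore form a bounded solution of (2.3).

By Lemma 2.5(1), $\nu$ is not accepted. If $\mathcal U$ runs forever, Lemma 2.5(2) gives

$$\|e_n-e_{n+k}\|\ge\langle e_n-e_{n+k},z_n^1\rangle\ge\kappa/2\qquad(n\ge0,\ k\ge1).$$

The $e_n$ then form an infinite separated sequence of unit vectors. This proves the claims.

**Step 4. Proof of (a) and (c).** By (3.3), a periodic orbit outside $F(T)$ would be lossless. So Step 3 gives the assertion about periodic points in (c).

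In case (a), let $H$ range over all Hilbert spaces. In case (c), fix $H=\mathbb R^d$. There is an integer $K\ge1$ such that, for all these spaces, all $q$-Lipschitz $T$ and all $x$,

$$\|x-Tx\|^2\le K\sum_{k<K}\Delta(W_T^kx). \tag{3.5}$$

Indeed, otherwise choose a counterexample $T_K$ for each $K$, normalized so that $x=0$ and $\|T_K0\|=1$. In the ultraproduct the orbit of $0$ is lossless, contrary to Step 3.

Let $T\in\mathcal N_q(H)$. Summing (3.3) and (3.5) along an orbit gives the estimate in (C1) with $C=K^2$. Weak convergence follows from Lemma 2.2.

For (C2) we use a two-case argument in the spirit of Maingé [13], applied to blocks of $K$ iterations. Let $\{x_n\}$ be given by (1.6), and let $c_f<1$ be a Lipschitz constant of $f$. By (3.3) and induction,

$$\|x_n-x^*\|\le\max\Big\{\|x_0-x^*\|,\ \frac{\|f(x^*)-x^*\|}{1-c_f}\Big\}.$$

Hence $\|x_{n+1}-W_Tx_n\|\to0$. By (2.2),

$$\begin{gathered}\|x_{n+K}-W_T^Kx_n\|\to0,\\ \max_{0\le k\le K}\|x_{n+k}-Tx_{n+k}\|\le(1+2\Lambda)^K\|x_n-Tx_n\|+o(1).\end{gathered} \tag{3.6}$$

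Put

$$\Gamma_n=\|x_n-x^*\|^2,\qquad\lambda_n=(1-c_f)\alpha_n,\qquad\delta_n=\frac{2\langle f(x^*)-x^*,x_n-x^*\rangle}{1-c_f}.$$

Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $a+b=x_{n+1}-x^*$ and $b=\alpha_n(f(x^*)-x^*)$. Since $\|a\|\le(1-\lambda_n)\|x_n-x^*\|$, we get

$$\Gamma_{n+1}\le(1-\lambda_n)\Gamma_n+\lambda_n\delta_{n+1}. \tag{3.7}$$

Fix $\epsilon>0$. By boundedness, Lemma 2.2 and (2.1), there is $\epsilon_1>0$ such that $\|x_n-Tx_n\|\le\epsilon_1$ implies $\delta_n\le\epsilon$. Let $\epsilon_2=\frac12(1+2\Lambda)^{-K}\epsilon_1$. We show that, for all large $n$,

$$\Gamma_{n+K}-\epsilon\le(\Gamma_n-\epsilon)\prod_{k=n}^{n+K-1}(1-\lambda_k). \tag{3.8}$$

If $\|x_n-Tx_n\|\le\epsilon_2$, then (3.6) gives $\delta_{n+1},\dots,\delta_{n+K}\le\epsilon$, and (3.8) follows from (3.7). Otherwise (3.3), (3.5) and (3.6) give

$$\Gamma_{n+K}\le\Gamma_n-\epsilon_2^2/K+o(1).$$

This also implies (3.8), because the product tends to one and $\Gamma_n$ is bounded.

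Since $\sum\lambda_n=\infty$, iterating (3.8) yields $\limsup\Gamma_n\le\epsilon$. This proves (C2).

**Step 5. Proof of (b) and (d).** Take the solution $(v_k)_{k\in G}$ from Lemma 2.5(3), with $G=\mathbb Z/P\mathbb Z$ in case (b) and $G=\mathbb Z$ in case (d). We first realize it by inner products. Let

$$H_1=\ell^2(G\times\{1,\dots,N\})\oplus\ell^2(G)\oplus\mathbb R,$$

and denote the standard bases of the three summands by $(z_n^i)$, $(\mathbf e_l)$ and $\omega$. Define a linear operator $V$ from the second summand to the first by

$$V\mathbf e_l=\kappa\sum_{k,i}v_k^iz^i_{l-k}.$$

It is an absolutely convergent combination of isometries, and $\|V\|\le\kappa B\le1$. Hence the vectors $e_l=V\mathbf e_l+(I-V^*V)^{1/2}\mathbf e_l$ are orthonormal, and

$$\langle e_l,z_n^i\rangle=\kappa v^i_{l-n}. \tag{3.9}$$

On $X_j=\{0\}\cup\{e_l:l\in G\}\cup\{a_j\cdot z_n:n\in G\}$ put

$$\bar Q_j0=0,\qquad\bar Q_je_l=e_{l+1},\qquad\bar Q_j(a_j\cdot z_n)=b_j\cdot z_n.$$

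This assignment preserves norms, and it preserves inner products within each of the two orthonormal families. By (2.3) and (3.9), it does not decrease inner products between them. So $\bar Q_j$ is well defined and nonexpansive.

Next we choose the iterates, in a separate space $H_0$. In case (b), let $(w_n)_{n\in G}$ be an orthonormal basis of $H_0=\mathbb R^P$, and put $w_n'=w_{n+1}$.

In case (d), the index $n$ of the iterates runs over $\mathbb N$. Let $H_0$ have the orthonormal basis $\zeta_*,\zeta_0,\zeta_1,\dots$, and put $w_0=\zeta_0$ and

$$t_n=\frac{2-5\alpha_n}{4-4\alpha_n},\qquad w_n'=t_n\zeta_*+\sqrt{1-t_n^2}\,\zeta_{n+1},\qquad w_{n+1}=2\alpha_n\zeta_*+(1-\alpha_n)w_n'. \tag{3.10}$$

Direct calculation gives $|t_n|\le\frac12$, $\|w_{n+1}\|=1$ and $\langle w_{n+1},\zeta_*\rangle=(2+3\alpha_n)/4\le\frac78$.

In both cases let $Y_n=\{w_n,w'_{n-1}\}$, except that $Y_0=\{w_0\}$ in case (d). These sets consist of unit vectors, and vectors from different sets are at distance at least $\frac12$.

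Let $y_{t,n}$ be the value of the test vector $y_t$ under the substitutions

$$\begin{gathered}w'=w_n',\qquad D_{-w'}(2w')=-2w_n',\qquad\omega'=\omega,\\ e=e_n,\qquad e'=e_{n+1},\qquad z=z_n,\qquad Q_j=\bar Q_j.\end{gathered} \tag{3.11}$$

These values satisfy (3.1), and the norms in each test sum to one. In particular, $\|y_{t,n}\|\le1$ and $\sum_t\|y_{t,n}\|=n_*$.

Let $\iota$ be a linear isometry of $H_1$ onto another space $H_2$, and let $H=H_0\oplus H_1\oplus H_2$. Write $z_n^{N+1}=e_n$ and $z_n^{N+2}=\omega$. Consider the following groups of triples.

(G1) $(0,y,-y)$ for $y\in H_0$ with $\|y\|\le1$.

(G2) One group for each $n$ and $i\le N+2$: $(\theta_iy,0,0)$ and $(\theta_iy,y,z_n^i)$ for $y\in Y_n$.

(G3) One group for each $j$: $(\theta_j'\omega,y,\iota\bar Q_jy)$ for $y\in X_j$.

(G4) One group for each $j$: $(\theta_j''\omega,\iota y,y)$ for $y\in H_1$ with $\|y\|\le1$.

(G5) One group for each $n$: $(\theta_{N+3}w_n,0,0)$ and $(\theta_{N+3}w_n,w_n,w_n')$.

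(G6) One group for each $n$ and $t$: $(\hat\theta_tw_n,0,0)$ and $(\hat\theta_tw_n,y_{t,n},\|y_{t,n}\|w_n')$.

We check the hypothesis of Lemma 2.3. All second and third entries have norm at most one. For triples from different groups, the distance $\varrho=\|c-\bar c\|$ is at least $10$, so

$$\Phi\ge(\varrho-2)^2-4-4\varrho-4>0.$$

Within (G1), (G5) and (G6), we have $\Phi=0$. Within (G2), (G3) and (G4), the three inner products in $\Phi$ vanish, either by orthogonality or because $c=\bar c$. For (G3) and (G4), $\Phi\ge0$ then follows from nonexpansiveness. For (G2), either the third entries agree, or they differ by a unit vector and the two points $c+y$ have norms $\theta_i$ and $\theta_i+1$. Again $\Phi\ge0$.

Let $\varphi$ be given by Lemma 2.3, and put $T=q(2\operatorname{prox}_\varphi-I)$. By (G1), $T=-qI$ on the unit ball of $H_0$, so $T\in\mathcal G_q(H)$.

Run the scheme at $x=w_n$. Then $m=0$ and $w=w_n$. Groups (G1)–(G5) produce exactly the values (3.11), with $Q_j=\bar Q_j$ on $X_j$. Group (G6) gives $g=w_n'$. By (3.2),

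$$W_Tw_n=w_n',\qquad\|w_n-Tw_n\|=1+q.$$

In case (b), $H$ is finite-dimensional and $(w_n)$ is an orbit of period $P$. In case (d), $H$ is isometric to $\ell^2$. By (3.10), $x_n=w_n$ satisfies (1.6) with $f\equiv2\zeta_*$. This sequence converges weakly to $\zeta_*/2$, and $T(\zeta_*/2)=-q\zeta_*/2$. □

**Theorem 3.2.** *Fix a rational $q\in(0,1]$. Let $H$ range over all Hilbert spaces or over all Euclidean spaces, and let $T$ range over $\mathcal N_q(H)$ or over $\mathcal G_q(H)$. In each of these four settings, each of the following properties of an $s$-stage scheme is undecidable.*

(i) *Every orbit of $W_T$ converges weakly to a point of $F(T)$.*

(ii) *Every orbit of $W_T$ satisfies $\|x_n-Tx_n\|\to0$.*

(iii) *Every sequence (1.6), with $f$ a contraction and $\{\alpha_n\}$ satisfying (1.4), converges strongly to $x^*$.*

*In particular, none of them is described by a finite Boolean combination of polynomial inequalities in the $c_{ij}$ with rational coefficients. Over all Hilbert spaces, (iii) remains undecidable when $\{\alpha_n\}\subset[0,\frac12]$ is any one prescribed sequence satisfying (1.4).*

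*Proof.* If $\nu$ is accepted, $W^\nu$ has all three properties by Theorem 3.1(a).

If $\nu$ is rejected, the orbit $(x_n)$ of period $P$ in Theorem 3.1(b) violates (i) and (ii). It also violates (iii): take $f\equiv x_0$, with $\alpha_n=1/(n+1)$ when $P$ divides $n+1$ and $\alpha_n=0$ otherwise. For a prescribed sequence, use Theorem 3.1(d) instead.

A decision procedure would therefore separate accepted from rejected inputs, contrary to Lemma 2.4. A description by polynomial inequalities would supply such a procedure. □

For contractions we can determine the exact difficulty of the problem.

**Theorem 3.3.** *Fix a rational $q\in(0,1)$. Consider the $s$-stage schemes whose orbits converge in norm to the fixed point for every $q$-Lipschitz self-mapping of every Hilbert space. This set of schemes is many-one equivalent to the halting problem.*

*Proof.* For the fixed point $p$ we have $(1-q)\|x-p\|\le\|x-Tx\|$. By Theorem 3.1(a) and (d), $W^\nu$ belongs to the set exactly when $\nu$ is accepted. It remains to show that the set is recursively enumerable.

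For a scheme $W$, let $C_n$ be the supremum of $\|W_T^nx\|$ over all $H$, all $q$-Lipschitz $T$ with $T0=0$, and $\|x\|\le1$. By translation and rescaling, $\|W_T^nx-p\|\le C_n\|x-p\|$ in general. Thus $W$ belongs to the set if some $C_n\le\frac12$.

Conversely, suppose that all $C_n>\frac12$. If $\{C_n\}$ is unbounded, choose $n_k,T_k,x_k$ with $T_k0=0$, $\|x_k\|\le2^{-k}$ and $\|W_{T_k}^{n_k}x_k\|\ge k$. Their orthogonal sum has an unbounded orbit. If $\sup C_n=C<\infty$, then for each $n$ there is an orbit starting in the unit ball whose first $n$ terms have norm at least $1/(2C)$. The ultraproduct has an orbit that stays away from the fixed point $0$. Hence $W$ belongs to the set exactly when some $C_n\le\frac12$.

The vector $W_T^nx$ depends on $x$ and on $ns$ values of $T$, and these vectors can be placed in $\mathbb R^{ns+1}$. By the Kirszbraun–Valentine theorem [1], a $q$-Lipschitz mapping of a subset of a Hilbert space into that space extends to the whole space with the same constant. So the possible values are exactly those satisfying the pairwise Lipschitz inequalities, with the pair $(0,0)$ included. Thus $C_n\le\frac12$ is a first-order sentence over the real field, which is decidable by Tarski's theorem [21]. Searching over $n$ completes the proof. □

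**Corollary 3.4.** *Assume that ZFC is consistent, and let $q=1$. There is an $s$-stage scheme which is convergent on every Euclidean space, but for which this statement has no proof in ZFC.*

*Proof.* Let $X$ be the set of $\nu$ for which ZFC proves the statement for $W^\nu$, and let $Y$ be the set for which it proves the negation. These sets are disjoint and recursively enumerable. Theorem 3.1 and every finite computation can be verified in ZFC, so $X$ contains the accepted inputs and $Y$ the rejected ones.

If $X\cup Y=\mathbb N$, then $X$ is decidable, contrary to Lemma 2.4. So there is $\nu\notin X\cup Y$. The machine runs forever on this input, and Theorem 3.1(c) applies. □

## 4. Applications

We first return to common solutions of (1.1) and a fixed point problem.

**Theorem 4.1.** *Fix a rational $\beta\in(0,1)$. Let $A:H\to H$ be $\alpha$-inverse-strongly monotone, $M$ maximal monotone, $S$ nonexpansive and $f$ a contraction. Suppose that $0<\lambda<2\alpha$ and $\Omega=F(S)\cap VI(H,A,M)\ne\emptyset$. For an $s$-stage scheme $W$, put $T=SJ_M^\lambda(I-\lambda A)$ and*

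$$\begin{cases}x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_Tx_n,\\ \beta_n=\beta(1-\alpha_n),\quad\gamma_n=(1-\beta)(1-\alpha_n).\end{cases} \tag{4.1}$$

*No algorithm decides from $W$ whether (4.1) converges strongly to the point $x^*=P_\Omega f(x^*)$ for all $H$, all such data, all $x_0$ and all $\{\alpha_n\}$ satisfying (1.4). The same is true if the data are restricted to $S=I$, $A=0$ and $M=\partial\varphi$.*

*Proof.* The mapping $U=J_M^\lambda(I-\lambda A)$ is averaged [1]. Hence $\|Ux-p\|<\|x-p\|$ for $p\in\Omega$, unless $Ux=x$. It follows that $SUx=x$ forces $Ux=x=Sx$, so $F(T)=\Omega$. Taking $A=M=0$ shows that every member of $\mathcal N_1(H)$ occurs as $T$.

Given a scheme $\widetilde W$, divide its last row of coefficients by $1-\beta$. The resulting scheme $W$ satisfies $\beta I+(1-\beta)W_T=\widetilde W_T$. So (4.1) for $W$ is (1.6) for $\widetilde W$, and Theorem 3.2 applies.

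For the restricted data, $T=\operatorname{prox}_{\lambda\varphi}$. Doubling all coefficients of a scheme replaces $T$ by $2T-I$ in (1.5). The latter mapping ranges over $\mathcal G_1(H)$, so Theorem 3.2 applies again. □

**Remark 4.2.** The weights in (4.1) satisfy the control conditions of [17], but the ratio $\beta_n:\gamma_n$ is prescribed. Theorem 4.1 does not address convergence for all admissible sequences $\{\beta_n\}$ simultaneously.

Next we treat case (I) of the Introduction.

**Definition 4.3.** For $0\le\mu<L$, let $\mathcal F_{\mu,L}(H)$ be the set of $\mu$-strongly convex functions on $H$ that have an $L$-Lipschitz gradient and attain their minimum. An *$s$-stage gradient method* is an iteration

$$u_n^1=x_n,\qquad u_n^i=x_n-\sum_{j<i}c_{ij}\nabla\Psi(u_n^j),\qquad x_{n+1}=u_n^{s+1},$$

with constant rational coefficients.

**Theorem 4.4.** *Fix rational numbers $0\le\mu<L$.*

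(1) *No algorithm decides whether an $s$-stage gradient method converges to a minimizer for every $d$, every $\Psi\in\mathcal F_{\mu,L}(\mathbb R^d)$ and every starting point.*

(2) *Some $s$-stage gradient method has this convergence property and has no nonconstant periodic orbit for any $H$ and $\Psi\in\mathcal F_{\mu,L}(H)$. Nevertheless, for some $\Psi\in\mathcal F_{\mu,L}(\ell^2)$ one of its orbits converges weakly to a point that is not a minimizer.*

(3) *For the method in (2) and each $n$, there are $d$, a function $\Psi\in\mathcal F_{\mu,L}(\mathbb R^d)$ minimized at $0$, and a unit vector $x_0$ such that $\|\nabla\Psi(x_k)\|=L$ for all $k\le n$.*

*Proof.* Put $q=(L-\mu)/(L+\mu)$ and $T=I-\frac2{L+\mu}\nabla\Psi$. Then $T\in\mathcal N_q(H)$, and its fixed points are the minimizers of $\Psi$. Schemes for $T$ are exactly gradient methods, after a rational rescaling of the coefficients.

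Every $T=q(2\operatorname{prox}_\varphi-I)\in\mathcal G_q(H)$ arises in this way. Indeed, take

$$\Psi=\frac\mu2\|\cdot\|^2+(L-\mu)\varphi_1,$$

where $\varphi_1$ is the Moreau envelope, whose gradient is $I-\operatorname{prox}_\varphi$.

Thus (1) follows from Theorem 3.1(a), (b) and Lemma 2.4. For (2), take an input on which $\mathcal U$ runs forever, and use Theorem 3.1(c) and (d) with $\alpha_n\equiv0$.

For (3), the first $n+1$ iterations in Step 5 use only finitely many triples. Keep these and $(0,0,0)$, and apply Lemma 2.3 in the span of their entries. Along the resulting orbit, $\|\nabla\Psi(x_k)\|=\frac12(L+\mu)(1+q)=L$ for $k\le n$. □

**Remark 4.5.** The method in Theorem 4.4(2) has no cycle. By part (3), it also has no Lyapunov function that yields a convergence rate independent of the dimension. So these two kinds of certificate cannot together classify all gradient methods with constant coefficients. The question in [7, Section V], whether failure of convergence on a connected class forces a cycle, was posed for functions on Euclidean spaces. Part (2) with $\mu>0$ answers its analogue in $\ell^2$ in the negative. It does not settle the question in [8] about the heavy-ball method itself.

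## References

[1] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] A.M. Ben-Amram et al., *Termination analysis of linear-constraint programs*, arXiv:2509.06752.

[3] V.D. Blondel, O. Bournez, P. Koiran, J.N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., **62**(2001), 442-462.

[4] V.D. Blondel, J.N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., **41**(2000), 135-140.

[5] M. Boldrin, L. Montrucchio, *On the indeterminacy of capital accumulation paths*, J. Econom. Theory, **40**(1986), 26-39.

[6] Y. Drori, M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., **145**(2014), 451-482.

[7] B. Goujaud, A. Dieuleveut, A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, IEEE Control Syst. Lett., **7**(2023); complete version, arXiv:2303.10503.

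[8] B. Goujaud, A. Taylor, A. Dieuleveut, *Open problem: two riddles in heavy-ball dynamics*, arXiv:2502.19916.

[9] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44**(1974), 147-150.

[10] A. Kharitenko, C.W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

[11] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, **12**(1976), 747-756.

[12] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26**(2016), 57-95.

[13] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59**(2010), 74-79.

[14] W.R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., **4**(1953), 506-510.

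[15] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[17] N. Petrot, R. Wangkeeree, P. Kumam, *A viscosity approximation method of common solutions for quasi variational inclusion and fixed point problems*, Fixed Point Theory, **12**(2011), no. 1, 165-178.

[18] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.

[19] E.K. Ryu, A.B. Taylor, C. Bergeling, P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim., **30**(2020), 2251-2271.

[20] H.T. Siegelmann, E.D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci., **50**(1995), 132-150.

[21] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.

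[22] A.B. Taylor, J.M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., **161**(2017), 307-345.

[23] M. Upadhyaya, S. Banert, A.B. Taylor, P. Giselsson, *Automated tight Lyapunov analysis for first-order methods*, Math. Program., **209**(2025), 133-170.

[24] Y. Yao, J.-C. Yao, *On modified iterative method for nonexpansive mappings and monotone mappings*, Appl. Math. Comput., **186**(2007), 1551-1558.

[25] S.-S. Zhang, J.H.W. Lee, C.K. Chan, *Algorithms of common solutions to quasi variational inclusion and fixed point problems*, Appl. Math. Mech. (Engl. Ed.), **29**(2008), 571-581.
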